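\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{ROAF: Randomly Oriented Autoregressive Flows Sample Smoothed, Well-Conditioned Log-Concave Mixtures in Polylogarithmically Many Passes}
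\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive flows have exact likelihoods, but their standard sampler needs $d$ sequential passes in dimension $d$. Fixed-point iteration on all coordinates at once is often much faster in practice. We prove that a random choice of axes makes it fast for a class of multimodal targets. Let the target be a mixture of $M$ log-concave distributions smoothed by Gaussian noise, where each smoothed component has at least $1/\kappa$ times the curvature of the noise. After one uniformly random rotation, Jacobi iteration on the exact autoregressive flow reaches expected total variation error $\epsilon$ in $O(\kappa^5\log^8(2Md/\epsilon))$ passes, plus a term logarithmic in the size of the means. We assume nothing about the weights or the separation of the components, and add no dimensions. For a single log-concave target of condition number $\kappa$, a random permutation suffices, and the error decays geometrically after $O(\kappa\log d)$ passes. In a fixed order, $\Omega(d)$ passes can be necessary even for Gaussians with condition number arbitrarily close to one.
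\end{abstract}

\section{Introduction}

Autoregressive flows \citep{maf,naf} are universal density approximators whose likelihood costs one pass through a network. Their weakness is sampling, since each coordinate has to wait for the earlier ones.

The Exact-Lipschitz Flow (ELF) of \citet{elf} addresses this by writing an autoregressive flow as a residual map $x+g(x)$ and inverting all coordinates together by fixed-point iteration. On CIFAR-10 this took about $70$ evaluations on average, against a dimension of $3072$. However, ELF constrains only the diagonal derivatives $\partial g_k/\partial x_k$. The map $g$ need not be a contraction, so Banach's theorem does not explain the speedup. This leaves open when an exact autoregressive flow can be sampled in far fewer than $d$ passes.

Good conditioning is not enough. We exhibit Gaussians, with condition number as close to one as we like, for which the iteration needs $\Omega(d)$ passes whatever step sizes or momentum are fixed in advance (Theorem~\ref{thm:fixed}).

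In this paper, we show that the obstruction disappears when the axes are drawn at random, once and independently of the data. Our main result (Theorem~\ref{thm:main}) concerns Gaussian-smoothed mixtures of $M$ log-concave distributions whose components are well conditioned relative to the noise. After a random rotation, the Jacobi form of the iteration inverts the exact flow in a number of passes polylogarithmic in $d$, $M$, the inverse accuracy and the size of the means. The components may have different shapes, and may overlap or lie far apart. The class contains every compactly supported distribution after Gaussian dequantization, with $M$ a covering number of its support (Corollary~\ref{cor:any}). For one well-conditioned log-concave distribution, a random permutation is enough, and the result also covers the residual iteration used by ELF (Theorem~\ref{thm:lc}).

\section{Related Work}

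\subsection{Flows}

\citet{behrmann} invert residual blocks by fixed-point iteration under a Lipschitz bound on the whole block, and \citet{quar} combines that bound with a triangular Jacobian. For autoregressive maps without such a bound, parallel iterations were proposed by \citet{mintnet}, \citet{wiggers} and \citet{song}. Their general guarantees are local convergence or termination within $d$ steps. Random orders \citep{uria} and rotations \citep{rbig,glow} are standard architectural components. To our knowledge, no polylogarithmic bound on the number of passes was known for the exact flows of general well-conditioned log-concave distributions or of their mixtures.

\subsection{Parallel Sampling}

The closest work uses a random order to sample arbitrary discrete distributions from their conditional marginals. \citet{agr} achieve $\tilde O(d^{2/3})$ rounds and prove that $\tilde\Omega(d^{1/3})$ are necessary, and \citet{autospec} improve the upper bound to $\tilde O(d^{1/2})$. We take the idea of randomizing the order from them. Bounds for masked diffusion in terms of total correlation \citep{ccl} do not give our result, since that quantity can be of order $d$ for a well-conditioned Gaussian.

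Picard iteration has been used to parallelize random-scan Markov chains \citep{liuyin} and Langevin dynamics \citep{acv}. The latter takes polylogarithmically many rounds, each with polynomially many gradient evaluations. For diffusion models, \citet{wainwright} obtains $\tilde O(\sqrt d)$ score evaluations for smooth, strongly log-concave targets. \citet{lcw} obtain nearly dimension-free rates for isotropic Gaussian mixtures, polynomial in $1/\epsilon$, and \citet{gcs} obtain high-accuracy rates polynomial in the ratio of the radius to the noise. These results use a different oracle from ours. In linear algebra, \citet{oswald} show that random reordering improves convergence bounds for relaxation methods.

\section{Background}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\gamma_t=N(0,tI)$, $W_r$ for the Wasserstein distances, and $J(p\|q)=\int|\nabla\log(p/q)|^2p$ for the relative Fisher information. The letter $C$ denotes absolute constants.

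\subsection{Autoregressive Flows}

Let $p$ be a positive density on $\RR^d$ and let $U=(u_1,\dots,u_d)$ be an orthonormal basis. Let $P_k$ be the projection onto $E_k=\mathrm{span}(u_1,\dots,u_k)$. For $X\sim p$, denote by $p_k(\cdot\,|\,y)$ the density of $\ip{X}{u_k}$ given $P_{k-1}X=P_{k-1}y$. Let $F_k(\cdot\,|\,y)$ be its distribution function and $Q_k(y;\zeta)$ its quantile at level $\Phi(\zeta)$. The \emph{exact autoregressive flow} of $p$ in the basis $U$ is the Knothe--Rosenblatt map
\[
f_k(x)=\Phi^{-1}\big(F_k(\ip{x}{u_k}\,|\,x)\big),\qquad k=1,\dots,d.
\]
It is the increasing triangular map that maximizes the population likelihood. For $z\sim\gamma_1$, the sample $x^*=f^{-1}(z)$ has law $p$ and solves $\ip{x^*}{u_k}=Q_k(x^*;z_k)$ for all $k$.

\subsection{Fixed-Point Sampling}

One \emph{pass} of a masked hypernetwork on an input $y$ returns all $d$ conditionals $p_k(\cdot\,|\,y)$. The scalar equations defining $Q_k(y;z_k)$ can then be solved in parallel without another pass. This gives Algorithm~\ref{alg:jacobi}. By induction, its $k$th coordinate is exact from pass $k$ onward.

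\begin{algorithm}[t]
\caption{Jacobi Sampling of an Autoregressive Flow}\label{alg:jacobi}
\begin{algorithmic}
\STATE {\bfseries Input:} basis $U$, starting point $x^0$, number of passes $n$
\STATE Draw $z\sim N(0,I)$.
\FOR{$m=1$ {\bfseries to} $n$}
\STATE $x^m=\sum_{k=1}^d Q_k(x^{m-1};z_k)\,u_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

ELF replaces each scalar solve by a single step. Writing $\tau f=I+g$ in the coordinates $U$ for a scale $\tau>0$, its update $x\leftarrow \tau z-g(x)$ is the \emph{residual iteration}
\begin{equation}\label{eq:res}
x^{m}=x^{m-1}-\tau\sum_{k=1}^d\big(f_k(x^{m-1})-z_k\big)u_k .
\end{equation}

\section{ROAF (Randomly Oriented Autoregressive Flows)}

A ROAF is an autoregressive flow whose basis $U$ is random and independent of $z$. We consider a \emph{random permutation} of the standard basis, drawn uniformly, and a \emph{random rotation}, drawn from Haar measure. Neither contributes to the log-determinant. We write $q^n_U$ for the law of $x^n$ given $U$.

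\subsection{Log-Concave Distributions}

\begin{theorem}\label{thm:lc}
Let $p=e^{-V}$ with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$, and put $\kappa=\beta/\alpha$. Let $U$ be a random permutation or a random rotation, let $x^0$ be deterministic, and put $\Delta=\EE|x^0-x^*|^2$. For the exact flow of $p$:
\begin{enumerate}
\item[(a)] If $n\ge2\kappa(1+\log d)$, Algorithm~\ref{alg:jacobi} satisfies
\[
\EE|x^n-x^*|^2\le e^{-n}\Delta,\qquad \EE\,\TV(q_U^n,p)\le 2d\,(\beta\Delta e^{-n})^{1/4}.
\]
\item[(b)] If $0<\epsilon<1$ and $n\ge\kappa^2(1+\log d)+2\sqrt\kappa\log(1/\epsilon)$, the residual iteration with $\tau=\beta^{-1/2}$ satisfies $\EE|x^n-x^*|^2\le\epsilon\Delta$.
\end{enumerate}
\end{theorem}

The key idea is that an error $h$ in the first $k-1$ coordinates moves the joint law of all remaining coordinates by at most $\sqrt\kappa\,|h|/2$ in $W_2$. In a fixed order, all of this displacement can fall on the next coordinate. In a random basis, the next coordinate receives on average a share $1/(d-k+1)$ of its square. This stays true at every pass, although the basis is never redrawn, because the first $k-1$ coordinates of an iterate do not depend on $u_k$. The proof is in Appendix~\ref{app:iter}.

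\subsection{Multimodal Distributions}

\begin{definition}
A density $p$ on $\RR^d$ is \emph{$\kappa$-regular at scale $\sigma$} if $p=\rho*\gamma_{\sigma^2}$ for a log-concave probability measure $\rho$, possibly degenerate, and $-\nabla^2\log p\succeq I/(\kappa\sigma^2)$.
\end{definition}

The upper bound $-\nabla^2\log p\preceq I/\sigma^2$ is automatic, so $\kappa\ge1$. Every Gaussian with covariance between $\sigma^2I$ and $\kappa\sigma^2I$ is $\kappa$-regular. If $\rho$ is $\alpha$-strongly log-concave, even with a nonsmooth potential or hard constraints, then $\rho*\gamma_{\sigma^2}$ is regular with $\kappa=1+1/(\alpha\sigma^2)$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $p=\sum_{i=1}^M\pi_ip^i$ be any mixture of densities on $\RR^d$ that are $\kappa$-regular at scale $\sigma$ and have means of norm at most $R$. Let $U$ be a random rotation, and run Algorithm~\ref{alg:jacobi} on the exact flow of $p$ from $x^0=0$. If $0<\epsilon<1$ and
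\[
n\ \ge\ C\Big(\kappa^5\log^5(2d)\,\log^3\frac{2Md}{\epsilon}+\log\Big(1+\frac R\sigma\Big)\Big),
\]
then $\PP(|x^n-x^*|>\epsilon\sigma)\le\epsilon$ and $\EE\,\TV(q_U^n,p)\le\epsilon$.
\end{theorem}

By Markov's inequality, one rotation drawn in advance gives total variation error at most $\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$. The sampler sees only the conditionals of $p$, and is never told the components.

The new difficulty is that an incorrect prefix changes the posterior weights of the components, and can move the next coordinate to a distant mode. We show that the conditionals are nevertheless stable around the \emph{true} prefix, against perturbations of every size. The argument has three parts.
\begin{enumerate}
\item Between two smoothed log-concave densities, $J\le 1+C\log(2d)\,\KL$ (Lemma~\ref{lem:rev}). So the log-odds of a component can be sensitive to the prefix only if its posterior weight is already very small.
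\item Given $E_k$, the direction $u_k$ is uniform in $E_k$ and carries about $1/k$ of the Fisher information there. So after polylogarithmically many coordinates, the components that remain plausible predict nearly the same law for the next one (Lemma~\ref{lem:stable}).
\item For such one-dimensional laws, reweighting the mixture has a Lipschitz effect in $W_2$ (Lemma~\ref{lem:weights}).
\end{enumerate}
The first few coordinates become exact at the cost of one pass each. The proof is in Appendix~\ref{app:mix}.

\subsection{Dequantized Distributions}

\begin{corollary}\label{cor:any}
Let $\mu$ be any probability measure on $\{|x|\le R\}$ whose support is covered by $M$ balls of radius $\sigma/\sqrt2$. Then the conclusion of Theorem~\ref{thm:main} holds for $p=\mu*\gamma_{\sigma^2}$ whenever
\[
n\ge C\big(\log^5(2d)\log^3(2Md/\epsilon)+\log(1+R/\sigma)\big).
\]
\end{corollary}

For a dequantized data set, $M$ is at most the number of points. If the support is an $R$-Lipschitz image of the unit ball of $\RR^r$, then $\log M\le r\log(1+3R/\sigma)$. The number of passes is then polynomial in the intrinsic dimension $r$ and polylogarithmic in the ambient dimension.

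\section{Comparison with a Fixed Order}

\begin{theorem}\label{thm:fixed}
For every $\kappa>1$ there is $c>0$ such that, for every $d$, some centered Gaussian $p$ on $\RR^d$ with condition number at most $\kappa$ has the following properties in the standard basis. Its exact flow is $f(x)=Tx$ with $T$ unit lower triangular, and every real polynomial $r$ of degree at most $cd-1$ satisfies
\[
\EE|r(T)z-x^*|^2\ge cd .
\]
Moreover, Algorithm~\ref{alg:jacobi} started at $0$ has $\TV(q^n_U,p)\ge c$ for every $n\le cd$.
\end{theorem}

When started at $0$, the Jacobi and residual iterations produce vectors $r(T)z$ with $\deg r<n$. So do their variants with any deterministic schedule of scalar step sizes and momentum. On these targets, shuffling the coordinates therefore reduces the number of passes needed for a small constant error from $\Omega(d)$ to $O(\log d)$. The proof is in Appendix~\ref{app:fixed}.

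\section{Limitations}

Our results are theoretical and concern exact conditionals. Early iterates can be atypical under $p$, so a small training loss does not by itself transfer the guarantees to a learned network. Lemma~\ref{lem:volterra} gives a stability condition that would suffice for a learned model to converge to its own sample.

For mixtures, we need Gaussian smoothing, exact scalar solves and a full rotation, which destroys convolutional structure. We do not prove Theorem~\ref{thm:main} for permutations or for the residual iteration. We have not optimized its exponents, and it improves on the trivial bound of $d$ passes only when $\kappa^5\log^3M$ is well below $d$.

\section{Conclusion and Future Work}

The speed of fixed-point sampling depends on the axes of an autoregressive flow. Fixed axes can force linearly many passes on nearly isotropic Gaussians. A random rotation gives polylogarithmically many on regular log-concave mixtures with bounded $\kappa$, with the likelihood still exact. It would be useful to know whether fast structured rotations suffice, and whether training on perturbed prefixes can enforce the stability condition of Lemma~\ref{lem:volterra}.

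\begin{thebibliography}{99}\small
\bibitem[Agmon and Nirenberg(1967)]{agmon} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20, 1967.
\bibitem[Anari et al.(2024a)]{acv} N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. \emph{COLT}, 2024.
\bibitem[Anari et al.(2024b)]{agr} N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442.
\bibitem[Anari et al.(2025)]{autospec} N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869.
\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Behrmann et al.(2019)]{behrmann} J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
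\bibitem[Bobkov and G\"otze(1999)]{bg} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem[Brascamp and Lieb(1976)]{bl} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[Caffarelli(2000)]{caff} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
\bibitem[Chen et al.(2025)]{ccl} S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
\bibitem[Colding and Minicozzi(2022)]{cm} T. Colding and W. Minicozzi. Parabolic frequency on manifolds. \emph{IMRN}, 2022.
\bibitem[Eldan and Ledoux(2019)]{el} R. Eldan and M. Ledoux. A dimension-free reverse logarithmic Sobolev inequality for low-complexity functions in Gaussian space. arXiv:1903.07093.
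\bibitem[Gatmiry et al.(2026)]{gcs} K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
\bibitem[Gopal(2020)]{quar} A. Gopal. Quasi-autoregressive residual (QuAR) flows. arXiv:2009.07419.
\bibitem[Gopal(2021)]{elf} A. Gopal. ELF: Exact-Lipschitz based universal density approximator flow. arXiv:2112.06997.
\bibitem[Huang et al.(2018)]{naf} C.-W. Huang, D. Krueger, A. Lacoste and A. Courville. Neural autoregressive flows. \emph{ICML}, 2018.
\bibitem[Kingma and Dhariwal(2018)]{glow} D. Kingma and P. Dhariwal. Glow: Generative flow with invertible $1\times1$ convolutions. \emph{NeurIPS}, 2018.
\bibitem[Laparra et al.(2011)]{rbig} V. Laparra, G. Camps-Valls and J. Malo. Iterative Gaussianization: from ICA to random rotations. \emph{IEEE Trans. Neural Networks} 22, 2011.
\bibitem[Li et al.(2025)]{lcw} G. Li, C. Cai and Y. Wei. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. Preprint, 2025.
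\bibitem[Liu and Yin(2022)]{liuyin} H. Liu and Y. Yin. Simple parallel algorithms for single-site dynamics. \emph{STOC}, 2022.
\bibitem[Nachtigal et al.(1992)]{nrt} N. Nachtigal, S. Reddy and L. Trefethen. How fast are nonsymmetric matrix iterations? \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem[Oswald and Zhou(2017)]{oswald} P. Oswald and W. Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.} 135, 2017.
\bibitem[Papamakarios et al.(2017)]{maf} G. Papamakarios, T. Pavlakou and I. Murray. Masked autoregressive flow for density estimation. \emph{NeurIPS}, 2017.
\bibitem[Peyre(2018)]{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV} 24, 2018.
\bibitem[Song et al.(2019)]{mintnet} Y. Song, C. Meng and S. Ermon. MintNet: Building invertible neural networks with masked convolutions. \emph{NeurIPS}, 2019.
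\bibitem[Song et al.(2021)]{song} Y. Song, C. Meng, R. Liao and S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. \emph{ICML}, 2021.
\bibitem[Uria et al.(2014)]{uria} B. Uria, I. Murray and H. Larochelle. A deep and tractable density estimator. \emph{ICML}, 2014.
\bibitem[Wainwright(2026)]{wainwright} M. Wainwright. Fast score-based sampling via log-concave reductions. \emph{COLT}, 2026. arXiv:2512.24152.
\bibitem[Wiggers and Hoogeboom(2020)]{wiggers} A. Wiggers and E. Hoogeboom. Predictive sampling with forecasting autoregressive models. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Fixed-Point Iteration in a Random Basis}\label{app:iter}

\begin{definition}
A density $p=e^{-V}$ has \emph{curvature in $[\alpha,\beta]$} if $\alpha I\preceq\nabla^2V\preceq\beta I$.
\end{definition}

We use the following standard facts. In the first three, $p$ has curvature in $[\alpha,\beta]$ with $\alpha>0$.
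\begin{enumerate}
\item[(F1)] Marginals of $p$ on subspaces, and conditionals of $p$ on affine subspaces, have curvature in $[\alpha,\beta]$. Projection and convolution preserve log-concavity \citep{bl}.
\item[(F2)] In one dimension, if $F$ is the distribution function of $p$, then $(\Phi^{-1}\circ F)'\in[\sqrt\alpha,\sqrt\beta]$ \citep{caff}. Also $\|p'\|_1^2\le\int (V')^2p=\int V''p\le\beta$.
\item[(F3)] We have $\mathrm{Cov}(p)\preceq I/\alpha$ and $W_2^2(q,p)\le\frac2\alpha\KL(q\|p)\le\alpha^{-2}J(q\|p)$ for every $q$. For $1$-Lipschitz $g$, we have $\EE_pe^{\lambda(g-\EE g)}\le e^{\lambda^2/2\alpha}$ \citep{bgl}. For smooth integrable $g$, we have $\EE_pe^{g-\EE g}\le\EE_pe^{|\nabla g|^2/\alpha}$ \citep{bg}.
\item[(F4)] For any probability measure $\rho$, we have $-\nabla^2\log(\rho*\gamma_t)(y)=I/t-\mathrm{Cov}(\rho_y)/t^2$, where $\rho_y(dx)\propto e^{-|x-y|^2/2t}\rho(dx)$. This follows by differentiation.
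\end{enumerate}

Let $\cF_k=\sigma(u_1,z_1,\dots,u_k,z_k)$. By induction, $P_kx^*$ and every $P_kx^n$ are $\cF_k$-measurable, for both iterations. For both kinds of random basis,
\begin{equation}\label{eq:iso}
\EE[u_ku_k^\top\,|\,\cF_{k-1}]=\frac{I-P_{k-1}}{d-k+1}.
\end{equation}

Fix decreasing events $\cG_0\supseteq\cG_1\supseteq\dots\supseteq\cG_d$, where $\cG_0$ is the whole space and $\cG_k\in\sigma(\cF_{k-1},u_k)$. Put
\[
e_n(k)=\sum_{j\le k}\EE\big[\one_{\cG_j}\ip{x^n-x^*}{u_j}^2\big].
\]

\begin{lemma}\label{lem:volterra}
Let $0\le k_0<d$. Suppose that there are constants $c_k\ge0$ such that, for each $k>k_0$ and each $\cF_{k-1}$-measurable $y\in E_{k-1}$,
\begin{equation}\label{eq:stab}
\EE\big[\one_{\cG_k}W_2^2\big(p_k(\cdot\,|\,y),p_k(\cdot\,|\,x^*)\big)\big]\le c_k\,\EE\big[\one_{\cG_{k-1}}|y-P_{k-1}x^*|^2\big].
\end{equation}
With $S=\sum_{k>k_0}c_k$, Algorithm~\ref{alg:jacobi} satisfies $e_{k_0+m}(d)\le\frac{S^m}{m!}\EE|x^{k_0}-x^*|^2$. The factor $S^m/m!$ is at most $e^{-m}$ when $m\ge e^2S$.
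\end{lemma}

\begin{proof}
Put $c_k=0$ for $k\le k_0$, and $S_k=c_1+\dots+c_k$. The variable $z_k$ is independent of $(\cF_{k-1},u_k)$, and the quantile coupling attains $W_2$ on the line. So for $y=P_{k-1}x^n$, the left side of \eqref{eq:stab} equals $\EE[\one_{\cG_k}\ip{x^{n+1}-x^*}{u_k}^2]$. The right side is at most $c_ke_n(k-1)$, because the events decrease. For $n\ge k_0$ the first $k_0$ coordinates are exact. Hence
\[
e_{n+1}(k)\le\sum_{j\le k}c_j\,e_n(j-1)\qquad(n\ge k_0).
\]
Since $\sum_{j\le k}c_jS_{j-1}^m\le S_k^{m+1}/(m+1)$, induction gives $e_{k_0+m}(k)\le e_{k_0}(d)S_k^m/m!$. The last claim follows from $m!\ge(m/e)^m$.
\end{proof}

\begin{lemma}\label{lem:tv}
Suppose that the derivative of every $p_k(\cdot\,|\,y)$ has $L^1$ norm at most $b$. If $n\ge1$ and Algorithm~\ref{alg:jacobi} has $e_n(d),e_{n+1}(d)\le\eta^2$, then $\EE\,\TV(q^n_U,p)\le\PP(\cG_d^c)+2d\sqrt{b\eta}$.
\end{lemma}

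\begin{proof}
Taylor's formula gives $\|H'\|_1\le 2\|H\|_1/s+s\|H''\|_1/2$ for all $s>0$, so $\|H'\|_1^2\le4\|H\|_1\|H''\|_1$. Applied to a difference of distribution functions, this gives $\TV\le\sqrt{2bW_1}$ for any two of our conditionals.

Given $U$ and $z_{<k}$, the $k$th coordinates of $x^n$ and $x^{n+1}$ have laws $p_k(\cdot\,|\,x^{n-1})$ and $p_k(\cdot\,|\,x^n)$. Let $t_k$ be the total variation distance between these laws. Jensen's inequality gives
\[
\EE[\one_{\cG_k}t_k]\le\big(2b\,\EE[\one_{\cG_k}|\ip{x^{n+1}-x^n}{u_k}|]\big)^{1/2}\le2\sqrt{b\eta}.
\]
Now generate $\tilde x$ one coordinate at a time from $p_k(\cdot\,|\,\tilde x)$. As long as $P_{k-1}\tilde x=P_{k-1}x^n$, couple its $k$th coordinate maximally with that of $x^n$. Then $\tilde x\sim p$ given $U$, and $\PP(\tilde x\ne x^n)\le\PP(\cG_d^c)+\sum_k\EE[\one_{\cG_k}t_k]$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $p$ have curvature in $[\alpha,\beta]$ and put $\kappa=\beta/\alpha$. For $y\in E_{k-1}$, let $\nu^y$ be the law of $X-y$ given $P_{k-1}X=y$. Then $W_2^2(\nu^y,\nu^{y'})\le\frac\kappa4|y-y'|^2$. Consequently, for $\cF_{k-1}$-measurable $y,y'\in E_{k-1}$,
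\begin{equation}\label{eq:avg}
\EE\big[W_2^2\big(p_k(\cdot\,|\,y),p_k(\cdot\,|\,y')\big)\,\big|\,\cF_{k-1}\big]\le\frac{\kappa\,|y-y'|^2}{4(d-k+1)}.
\end{equation}
\end{lemma}

\begin{proof}
Run stationary Langevin diffusions for $\nu^y$ and $\nu^{y'}$ on $E_{k-1}^\perp$ with the same Brownian motion. Let $\xi_t$ be their difference, and put $h=y-y'$, which is orthogonal to $\xi_t$. Then $\frac d{dt}|\xi_t|^2=-2\ip{\xi_t}{H_t(h+\xi_t)}$, where $H_t$ is an average of Hessians of $V$. With $a=(\beta+\alpha)/2$ and $r=(\beta-\alpha)/2$, we have $\|H_t-aI\|\le r$. Therefore
\[
\frac d{dt}|\xi_t|^2\le-2a|\xi_t|^2+2r|\xi_t|\sqrt{|h|^2+|\xi_t|^2}\le-\frac{a^2-r^2}{a}|\xi_t|^2+\frac{r^2}a|h|^2.
\]
Letting $t\to\infty$ gives $W_2^2\le\frac{r^2}{a^2-r^2}|h|^2=\frac{(\kappa-1)^2}{4\kappa}|h|^2$. For \eqref{eq:avg}, project an optimal coupling of $\nu^y$ and $\nu^{y'}$ onto $u_k$ and use \eqref{eq:iso}.
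\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let every $\cG_k$ be the whole space and let $k_0=0$. By Lemma~\ref{lem:cond}, condition \eqref{eq:stab} holds with $c_k=\kappa/(4(d-k+1))$, so $S\le\kappa(1+\log d)/4$. Part (a) follows from Lemmas~\ref{lem:volterra} and~\ref{lem:tv}, where $b=\sqrt\beta$ by (F1) and (F2).

For (b), the mean value theorem and (F2) turn \eqref{eq:res} into
\[
\ip{x^{n+1}}{u_k}=(1-\theta)\ip{x^n}{u_k}+\theta\,Q_k(x^n;z_k)
\]
for a random $\theta\in[\kappa^{-1/2},1]$. Put $a_{n,k}=\EE\ip{x^n-x^*}{u_k}^2$. Convexity of the square and \eqref{eq:avg} give
\[
a_{n+1,k}\le(1-\kappa^{-1/2})\,a_{n,k}+c_k\sum_{j<k}a_{n,j}.
\]
Let $\lambda=2\sqrt\kappa$ and $S_k=c_1+\dots+c_k$. Since $\sum_{k>j}c_ke^{-\lambda S_k}\le e^{-\lambda S_j}/\lambda$, each pass multiplies $\sum_ke^{-\lambda S_k}a_{n,k}$ by at most $1-1/\lambda$. Hence $\EE|x^n-x^*|^2\le e^{\lambda S-n/\lambda}\Delta$, which proves (b).
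\end{proof}

\section{Mixtures}\label{app:mix}

By scaling we take $\sigma=1$, and we discard components of weight zero. Put
\[
L=\log(12Md/\epsilon),\qquad\Lambda=6\log(81d)+12.
\]
By (F1) and (F4), a $\kappa$-regular density has curvature in $[1/\kappa,1]$, and its marginals on subspaces are again $\kappa$-regular.

\begin{definition}
For a positive probability vector $\omega$ on $\{1,\dots,M\}$, the \emph{depth} of component $i$ is $D_i=1+L^{-1}\log(1/\omega_i)$.
\end{definition}

Since $L\ge\max(1,\log M)$, Jensen's inequality gives
\begin{equation}\label{eq:depth}
\EE_\omega e^{D}\le e\,M^{1/L}\le e^2,\qquad\EE_\omega D\le2.
\end{equation}

\subsection{1-D Mixtures}

\begin{lemma}\label{lem:overlap}
Let $g_1,g_2$ be densities on $\RR$ with curvature in $[1/\kappa,1]$ and distribution functions $G_1,G_2$. With $W=W_2(g_1,g_2)$,
\[
\int\frac{(G_1-G_2)^2}{g_1+g_2}\le4\kappa W^2e^{\kappa W^2}.
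\]
\end{lemma}

\begin{proof}
Write $G_j=\Phi\circ a_j$. By (F2), $a_j'\in[\kappa^{-1/2},1]$, so $\varphi(a_j)\le\sqrt\kappa\,g_j$. Let $m$ be the distance between the two medians. The function $a_1^{-1}-a_2^{-1}$ is $\sqrt\kappa$-Lipschitz, has absolute value $m$ at $0$, and has norm $W$ in $L^2(\gamma_1)$. The interval $[-\kappa^{-1/2},\kappa^{-1/2}]$ has Gaussian measure at least $1/(2\sqrt\kappa)$. Hence $(m-1)_+^2\le2\sqrt\kappa W^2$, and $m^2\le2+4\kappa W^2$.

If $a_1(t)$ and $a_2(t)$ have the same sign, the maximum of $\varphi$ between them is at an endpoint. Otherwise $t$ lies between the medians, and one of $|a_1(t)|,|a_2(t)|$ is at most $m/2$. In both cases
\[
|G_1-G_2|\le e^{m^2/8}|a_1-a_2|\,\big(\varphi(a_1)+\varphi(a_2)\big)\le\sqrt\kappa\,e^{m^2/8}|a_1-a_2|\,(g_1+g_2).
\]
Since $a_2$ is $1$-Lipschitz, for standard normal $\zeta$ we have
\[
\int(a_1-a_2)^2g_1=\EE\big(a_2(a_2^{-1}\zeta)-a_2(a_1^{-1}\zeta)\big)^2\le W^2,
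\]
and likewise for $g_2$. The integral in the statement is thus at most $2\kappa e^{m^2/4}W^2\le4\kappa W^2e^{\kappa W^2}$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $g_1,\dots,g_M$ be densities on $\RR$ with curvature in $[1/\kappa,1]$, and let $\omega$ have depths $D_i$. Suppose that for some index $o$ and some $\delta\le1/(8\kappa)$ we have $W_2^2(g_i,g_o)\le\delta D_i$ for all $i$. If $\omega'_i\propto\omega_ie^{r_i}$ with $|r_i|\le s\sqrt{D_i}+s^2$ for some $s\ge0$, then
\[
W_2^2\Big(\sum_i\omega_ig_i,\sum_i\omega_i'g_i\Big)\le C\kappa\delta s^2 .
\]
\end{lemma}

\begin{proof}
Call the two mixtures $g$ and $\tilde g$, and use capitals for distribution functions.

\emph{Case $s\ge1$.} We have $|r_i|\le D_i/2+3s^2/2$. By Jensen's inequality and \eqref{eq:depth},
\[
\KL(\omega'\|\omega)\le\EE_{\omega'}r-\EE_\omega r\le\tfrac12\EE_{\omega'}D+1+3s^2 .
\]
The Gibbs variational inequality and \eqref{eq:depth} give $\EE_{\omega'}D\le\KL(\omega'\|\omega)+2$. So $\EE_{\omega'}D\le6+6s^2$. Comparing both mixtures with $g_o$, and using convexity of $W_2^2$, gives
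\[
W_2^2(g,\tilde g)\le2\delta(\EE_\omega D+\EE_{\omega'}D)\le28\delta s^2.
\]

\emph{Case $s\le1$.} Now $|r_i|\le2s\sqrt{D_i}$. By Jensen's inequality and \eqref{eq:depth},
\[
-3s\le\EE_\omega r\le\log\EE_\omega e^r\le s\log\EE_\omega e^{D+1}\le3s.
\]
Hence $b_i=\omega_i'/\omega_i-1$ satisfies $|b_i|\le s\,e^{2\sqrt{D_i}+3}$, and so $b_i^2\le Cs^2e^{D_i/4}$. Since $\sum_i\omega_ib_i=0$, we can write $\tilde G-G=\sum_{i,l}\omega_i\omega_lb_i(G_i-G_l)$. Since $\sum_{i,l}\omega_i\omega_l(g_i+g_l)=2g$, Cauchy--Schwarz gives
\[
\frac{(\tilde G-G)^2}{g}\le2\sum_{i,l}\omega_i\omega_l\,b_i^2\,\frac{(G_i-G_l)^2}{g_i+g_l}.
\]
We also have $W_2^2(g,\tilde g)\le4\int(\tilde G-G)^2/g$ \citep{peyre}. Indeed, along $g^t=(1-t)g+t\tilde g$ the quantiles move with speed $|\tilde G-G|/g^t$, and $g^t\ge(1-t)g$. Finally, $W_2^2(g_i,g_l)\le2\delta(D_i+D_l)\le(D_i+D_l)/(4\kappa)$. Lemma~\ref{lem:overlap} and \eqref{eq:depth} now give
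\[
W_2^2(g,\tilde g)\le C\kappa\delta s^2\sum_{i,l}\omega_i\omega_l(D_i+D_l)\,e^{(D_i+D_l)/2}\le C\kappa\delta s^2.\qedhere
\]
\end{proof}

\subsection{Comparing Two Components}

The next lemma uses the frequency method for backward uniqueness of parabolic equations \citep{agmon,cm}. A different reverse logarithmic Sobolev inequality, relative to a Gaussian, is due to \citet{el}.

\begin{lemma}\label{lem:rev}
Let $\rho,\rho'$ be log-concave probability measures on $\RR^k$ with $k\le d$, and let $p=\rho*\gamma_1$ and $q=\rho'*\gamma_1$. Then $J(p\|q)\le1+\Lambda\,\KL(p\|q)$.
\end{lemma}

\begin{proof}
In this proof subscripts denote time: $p_t=\rho*\gamma_t$, $q_t=\rho'*\gamma_t$ and $J(t)=J(p_t\|q_t)$. We may assume $J(1)\ge1$. Then $\rho\ne\rho'$, so $J(t)>0$ for all $t$. Put
\[
v=\nabla\log(q_t/p_t),\qquad A=\nabla^2\log q_t,\qquad B=\nabla^2\log p_t.
\]
By (F1) and (F4), $A$ and $B$ lie between $-I/t$ and $0$. Up to powers of $t$, the higher derivatives of $\log p_t$ and $\log q_t$ are cumulants of $(1/t)$-strongly log-concave measures. They are therefore bounded in space, locally uniformly in $t$. Also $p_t$ has all moments. This justifies the differentiations and integrations by parts below.

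\emph{Step 1: the frequency is almost decreasing.} Take norms and inner products in $L^2(p_t)$. Let $\cL=\Delta+\nabla\log p_t\cdot\nabla$ and $\cD=\partial_t-\frac12\nabla\log p_t\cdot\nabla$, where $\Delta$ is the Laplacian and both operators act componentwise. The heat equation gives $\partial_t\nabla\log q_t=\frac12\Delta\nabla\log q_t+A\nabla\log q_t$, and similarly for $p_t$. It follows that, for scalar $\phi$,
\[
\cD v=\tfrac12\cL v+Av,\qquad\frac d{dt}\int\phi\,p_t=\int(\cD\phi)\,p_t,\qquad\cD\nabla\phi=\nabla\cD\phi+\tfrac12B\nabla\phi .
\]
Let $\cE=\|\nabla v\|^2=-\ip v{\cL v}$. Using $J=\|v\|^2$ and $B\preceq0$, we get
\[
J'=-\cE+2\ip v{Av},\qquad\cE'\le-\|\cL v\|^2-2\ip{\cL v}{Av}=\|Av\|^2-\|\cL v+Av\|^2 .
\]
By Cauchy--Schwarz, $J\,\|\cL v+Av\|^2\ge(\cE-\ip v{Av})^2\ge-\cE J'$. So the frequency $N=\cE/J$ satisfies
\[
N'\le\|Av\|^2/J\le t^{-2},\qquad 0\le N\le-(\log J)'\le N+2/t .
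\]
Put $\ell=\log(J(1/2)/J(1))\ge0$. Then $N\le2\ell$ somewhere in $[1/2,1]$, so $N\le2\ell+2$ on $[1,2]$. Hence $-(\log J)'\le2\ell+4$ on $[1,2]$. De Bruijn's identity $\frac d{dt}\KL(p_t\|q_t)=-J(t)/2$ now gives
\begin{equation}\label{eq:debruijn}
\KL(p\|q)\ge\frac{J(1)}2\int_0^1e^{-(2\ell+4)t}\,dt\ge\frac{J(1)}{6\ell+12}.
\end{equation}

\emph{Step 2: $\ell\le\log(81d)$.} Fix $y$, and let $Y$ have density proportional to $q_{1/2}(\cdot)\,e^{-|\cdot-y|^2}$. Then
\[
\EE\nabla\log q_{1/2}(Y)=\nabla\log q_1(y)=2(\EE Y-y),
\]
and $\EE|Y-\EE Y|^2\le d/2$ by (F3). Since $\nabla\log q_{1/2}$ is $2$-Lipschitz, it follows that
\[
|\nabla\log q_{1/2}(y)|\le2|\nabla\log q_1(y)|+\sqrt{2d}.
\]
Couple $p_{1/2}$ and $p_1$ by adding Gaussian noise, and use the Lipschitz bound again. This gives
\[
\|\nabla\log q_{1/2}\|_{L^2(p_{1/2})}\le2\|\nabla\log q_1\|_{L^2(p_1)}+2\sqrt{2d}.
\]
Since $\|\nabla\log p_t\|_{L^2(p_t)}^2\le d/t$, we conclude that
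\[
\sqrt{J(1/2)}\le2\sqrt{J(1)}+(2+3\sqrt2)\sqrt d\le9\sqrt{d\,J(1)}.
\]
Together with \eqref{eq:debruijn}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $p,q$ be $\kappa$-regular at scale $1$ on $\RR^k$ with $k\le d$. Put $\psi=\log(q/p)$, $K=\KL(p\|q)$ and $J=J(p\|q)$. With probability at least $1-3e^{-L}$ under $p$,
\[
|\nabla\psi|^2\le2J+4\kappa L\qquad\text{and}\qquad K\le-2\psi+8\kappa\Lambda L.
\]
Moreover, $(\EE_p|\nabla\psi|^{2L})^{1/L}\le C(J+\kappa L)$.
\end{lemma}

\begin{proof}
Since $\|\nabla^2\psi\|\le1$, the function $g=|\nabla\psi|$ is $1$-Lipschitz, and $\EE g\le\sqrt J$. The sub-Gaussian bound in (F3) gives the moment estimate, and gives the first inequality with failure probability at most $e^{-L}$. Averaging that bound over a Gaussian $\lambda$ shows that, for $0\le\theta\le1/(8\kappa)$,
\[
\EE e^{\theta g^2}\le e^{2\theta J}\,\EE e^{2\theta(g-\EE g)^2}\le\sqrt2\,e^{2\theta J}.
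\]
Take $b=1/(4\kappa\Lambda)$, and note that $\EE\psi=-K$. The last inequality of (F3) and Lemma~\ref{lem:rev} give
\[
\EE e^{b\psi}\le e^{-bK}\,\EE e^{\kappa b^2g^2}\le\sqrt2\exp\big(-bK+2\kappa b^2(1+\Lambda K)\big)\le2e^{-bK/2}.
\]
By Markov's inequality, $\psi\le-K/2+L/b$ except with probability $2e^{-L}$.
\end{proof}

\subsection{Higher Dimensional Mixtures}

We now work in the setting of Theorem~\ref{thm:main}. Let $p^i_{E}$ denote the marginal of $p^i$ on a subspace $E$. At step $k$, put $x=P_{k-1}x^*$. Then
\[
p_k(\cdot\,|\,x^*)=\sum_i\omega_ig_i,\qquad\text{where}\quad\omega_i\propto\pi_i\,p^i_{E_{k-1}}(x)\quad\text{and}\quad g_i=p^i_k(\cdot\,|\,x).
\]
By (F1), each $g_i$ has curvature in $[1/\kappa,1]$. Let $D_i$ be the depths of $\omega$. For a sufficiently large absolute constant $C_0$, put
\[
\Gamma=26\kappa\Lambda^2L,\qquad\delta_k=\frac{C_0\kappa^3\Lambda^2L^2}{k},\qquad k_0=\lceil8C_0\kappa^4\Lambda^2L^2\rceil .
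\]
Thus $\delta_k\le1/(8\kappa)$ for $k>k_0$.

\begin{definition}
Step $k$ is \emph{stable} if there is an index $o$ such that, for every $i$,
\[
\big|\nabla\log(p^i_{E_{k-1}}/p^o_{E_{k-1}})(x)\big|^2\le\Gamma D_i\qquad\text{and}\qquad W_2^2(g_i,g_o)\le\delta_kD_i .
\]
\end{definition}

This event belongs to $\sigma(\cF_{k-1},u_k)$.

\begin{lemma}\label{lem:stable}
Each step $k>k_0$ is stable with probability at least $1-6Me^{-L}$.
\end{lemma}

\begin{proof}
Given $U$, the sample $x^*$ has law $p$. Draw a label $o$ from its posterior given $x^*$. Then $(o,x^*)$ is independent of $U$, and $x^*\sim p^o$ given $o$. Except with probability $Me^{-L}$, we have $\pi_o\ge e^{-L}$. Condition on such a label $o$, and fix $i$. It suffices to prove both stability inequalities for this pair with failure probability at most $5e^{-L}$.

For $j\in\{k-1,k\}$, put
\[
\psi_j=\log(p^i_{E_j}/p^o_{E_j}),\qquad K_j=\KL(p^o_{E_j}\|p^i_{E_j}),\qquad J_j=J(p^o_{E_j}\|p^i_{E_j}).
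\]
These depend on $U$ only through $E_j$. The divergences are finite, and $J_j\le1+\Lambda K_j$ by Lemma~\ref{lem:rev}.

\emph{The prefix.} By Bayes' rule,
\[
-\psi_{k-1}(x)=\log\frac{\omega_o\pi_i}{\omega_i\pi_o}\le\log\frac1{\omega_i}+L=LD_i .
\]
Apply Lemma~\ref{lem:conc} conditionally on $U$. Except with probability $3e^{-L}$,
\begin{equation}\label{eq:prefix}
K_{k-1}\le10\kappa\Lambda LD_i,\qquad|\nabla\psi_{k-1}(x)|^2\le2+2\Lambda K_{k-1}+4\kappa L\le\Gamma D_i .
\end{equation}

\emph{The next direction.} Let
\[
Y=\ip{\nabla\psi_k(P_kx^*)}{u_k}^2,\qquad Y_1=\EE[Y\,|\,U],\qquad Y_2=\EE[Y\,|\,U,x].
\]
Given $E_k$, the vector $u_k$ is uniform on the unit sphere of $E_k$ and independent of $x^*$. For a fixed unit vector $\theta\in E_k$, it satisfies $(\EE\ip\theta{u_k}^{2L})^{1/L}\le CL/k$. With Lemma~\ref{lem:conc}, this gives
\[
\EE[Y^L\,|\,E_k]^{1/L}\le\frac{CL}k(J_k+\kappa L).
\]
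By Jensen's inequality, the same bound holds for $Y_1$ and $Y_2$. By Markov's inequality, except with probability $2e^{-L}$,
\begin{equation}\label{eq:Y}
\max(Y_1,Y_2)\le\frac{C_1L}k(\Lambda K_k+2\kappa L),
\end{equation}
where $C_1$ is an absolute constant that does not depend on $C_0$.

The derivative of $\log(g_i/g_o)$ at $t$ is $\ip{\nabla\psi_k(x+tu_k)}{u_k}$. Hence $J(g_o\|g_i)=Y_2$. By (F3) and the chain rule for relative entropy,
\[
W_2^2(g_i,g_o)\le\kappa^2Y_2,\qquad K_k-K_{k-1}=\EE[\KL(g_o\|g_i)\,|\,U]\le\kappa Y_1/2 .
\]
Take $C_0\ge24C_1$, so that $k\ge C_1\kappa\Lambda L$. Then \eqref{eq:Y} gives $K_k-K_{k-1}\le K_k/2+\kappa L$. With \eqref{eq:prefix}, this yields $K_k\le22\kappa\Lambda LD_i$. Substituting back into \eqref{eq:Y},
\[
W_2^2(g_i,g_o)\le\frac{24C_1\kappa^3\Lambda^2L^2}{k}D_i\le\delta_kD_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumed bound on $n$ exceeds $k_0$. If $k_0\ge d$, then $x^n=x^*$ and we are done. Otherwise, let $\cG_k$ be the event that all steps $j$ with $k_0<j\le k$ are stable. By Lemma~\ref{lem:stable}, $\PP(\cG_d^c)\le6Mde^{-L}=\epsilon/2$.

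\emph{Step 1: the stability condition.} Let $k>k_0$, let $y\in E_{k-1}$ be $\cF_{k-1}$-measurable, and put $h=y-x$. Write $p_k(\cdot\,|\,y)=\sum_i\omega'_i\,p^i_k(\cdot\,|\,y)$, where $\omega'_i\propto\pi_ip^i_{E_{k-1}}(y)$. By the triangle inequality and convexity,
\[
W_2^2\big(p_k(\cdot\,|\,x),p_k(\cdot\,|\,y)\big)\le2W_2^2\Big(\sum_i\omega_ig_i,\sum_i\omega_i'g_i\Big)+2\sum_i\omega_i'\,W_2^2\big(p^i_k(\cdot\,|\,x),p^i_k(\cdot\,|\,y)\big).
\]
Suppose that step $k$ is stable with index $o$. Then $\omega_i'\propto\omega_ie^{r_i}$, where $r_i$ is the increment of $\log(p^i_{E_{k-1}}/p^o_{E_{k-1}})$ from $x$ to $y$. This function has Hessian of norm at most $1$, so
\[
|r_i|\le\sqrt{\Gamma D_i}\,|h|+|h|^2/2.
\]
Lemma~\ref{lem:weights} with $s=\sqrt\Gamma|h|$ bounds the first term by $C\kappa\delta_k\Gamma|h|^2$. For the second term, $\omega'$ is $\cF_{k-1}$-measurable, so we can drop the indicator that step $k$ is stable and apply \eqref{eq:avg} to each component. Thus \eqref{eq:stab} holds with
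\[
c_k=\frac{C\kappa^5\Lambda^4L^3}{k}+\frac{\kappa}{2(d-k+1)},\qquad S\le C\kappa^5\Lambda^5L^3 .
\]

\emph{Step 2: the first $k_0$ passes.} A quantile of a mixture lies between the smallest and the largest of the corresponding quantiles of its components. By (F2), the quantile of $p^i_k(\cdot\,|\,y)$ at level $\Phi(\zeta)$ is within $\sqrt\kappa(|\zeta|+1)$ of its mean. By Lemma~\ref{lem:cond}, that mean is $\sqrt\kappa$-Lipschitz in $y$. Its average over $y\sim p^i$ has absolute value at most $R$, and $(\EE_{p^i}|y|^2)^{1/2}\le R+\sqrt{\kappa d}$ by (F3). Therefore
\[
|Q_k(y;\zeta)|\le2\kappa\sqrt d\,(1+R+|y|+|\zeta|).
\]
So $\|x^{m+1}\|_{L^2}\le2\kappa d\,(2+R+\|x^m\|_{L^2})$, and by induction
\[
\|x^{k_0}-x^*\|_{L^2}\le B:=2(3\kappa d)^{k_0}(2+R).
\]

\emph{Step 3: conclusion.} Let $\eta=\epsilon^2/(16d^2)$. By Lemma~\ref{lem:volterra}, $e_n(d)\le\eta^2$ for every
\[
n\ge k_0+e^2S+2\log(B/\eta).
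\]
The right side is at most $C(\kappa^5\Lambda^5L^3+\log(1+R))$, so the hypothesis on $n$ implies this inequality. On $\cG_d$ all the indicators in $e_n(d)$ equal one. Hence
\[
\PP(|x^n-x^*|>\epsilon)\le\epsilon/2+\eta^2/\epsilon^2\le\epsilon.
\]
Each $p_k(\cdot\,|\,y)$ is a mixture of densities with curvature in $[1/\kappa,1]$. By (F2), Lemma~\ref{lem:tv} applies with $b=1$, and gives $\EE\,\TV(q_U^n,p)\le\epsilon/2+2d\sqrt\eta=\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Put $s=\sigma/\sqrt2$. Write $\mu$ as a mixture of at most $M$ measures $\mu_i$, each supported in a ball of radius $s$. Every probability measure on such a ball has covariance at most $s^2I$. By (F4), $\rho_i=\mu_i*\gamma_{s^2}$ is log-concave, and $p^i=\rho_i*\gamma_{s^2}=\mu_i*\gamma_{2s^2}$ satisfies
\[
-\nabla^2\log p^i\succeq\Big(\frac1{2s^2}-\frac{s^2}{4s^4}\Big)I=\frac{I}{4s^2}.
\]
So each $p^i$ is $4$-regular at scale $s$ with mean of norm at most $R$, and Theorem~\ref{thm:main} applies.
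\end{proof}

\section{Lower Bound for a Fixed Order}\label{app:fixed}

The proof uses a classical mechanism for non-normal matrices: polynomial iterations stagnate when the pseudospectrum surrounds the origin \citep{nrt}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\delta=\frac14\log\kappa$, and let $h_0(w)=\exp(\delta\arctan w)$ on the open unit disc. This function has real Taylor coefficients, $h_0(0)=1$, and $|\log|h_0||<\pi\delta/4$. Since $h_0(it)=\exp(i\delta\operatorname{artanh}t)$, there is $\varrho<1$ such that $h_0(\{|w|<\varrho\})$ contains the unit circle.

Let $h$ be a sufficiently long Taylor truncation of $h_0(sw)$, with $s<1$ close to $1$. Then $h$ is a real polynomial with $h(0)=1$ and $e^{-\delta}\le|h|\le e^\delta$ on the closed disc. By Hurwitz's theorem and compactness of the circle, $h(\{|w|<\varrho\})$ still contains the unit circle. Both $\varrho$ and $m=\deg h$ depend only on $\kappa$.

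Let $Z$ be the $d\times d$ lower shift matrix, and put $T=h(Z)$. This matrix is unit lower triangular. Von Neumann's inequality, applied to $h$ and $1/h$, gives $\|T\|,\|T^{-1}\|\le e^\delta$. So $p=N(0,(T^\top T)^{-1})$ has condition number at most $\kappa$, and its exact flow is $x\mapsto Tx$.

Let $r$ be a real polynomial such that $H(\zeta)=1-\zeta r(\zeta)$ has degree at most $d/(2m)$. Since $H(0)=1$, the maximum principle gives a point of the unit circle where $|H|\ge1$. Hence $|H(h(w))|\ge1$ for some $|w|<\varrho$. By Cauchy--Schwarz, the squares of the coefficients of $H\circ h$ sum to at least $1-\varrho^2$. This polynomial has degree at most $d/2$, so at least $d/2$ columns of the Toeplitz matrix $H(T)$ contain all of its coefficients. Therefore
\[
e^{2\delta}\,\EE|r(T)z-x^*|^2\ge\EE|H(T)z|^2=\|H(T)\|_F^2\ge(1-\varrho^2)\,d/2 .
\]

For Algorithm~\ref{alg:jacobi} started at $0$, we have $Tx^n=(I-H(T))z$ with $H(\zeta)=(1-\zeta)^n$. If $1\le n\le d/(2m)$, then $H(T)$ is strictly lower triangular, and the covariance of $Tx^n$ has trace $d+\|H(T)\|_F^2$. So $Tx^n$ has variance at least $1+(1-\varrho^2)/2$ in some direction, while $Tx^*$ has variance $1$ in every direction. Projecting onto that direction bounds $\TV(q^n_U,p)$ below by a positive constant depending only on $\kappa$. The case $n=0$ is immediate. Taking $c$ small enough completes the proof.
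\end{proof}

\end{document}
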